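# Linear Transformer Vs. Quadratic MLP-Mixer: Depth Reduction Down To The Degree Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Navon and Bronstein compared transformers without softmax to MLP-mixers with a square activation. They found a gap that persists unless the mixer is $\log_2 3\approx1.58$ times deeper, and asked how much depth is enough. We show that this factor suffices to reproduce the transformer's function exactly. Every linear transformer with $p$ layers, width $d$ and $H$ heads equals a quadratic mixer with $\lceil p\log_23\rceil$ layers. The mixer's width is independent of the sequence length, and is polynomial in $d$ and $p$ for fixed $H$.

We also prove a general form of this phenomenon. Every polynomial of degree $D$ with an arithmetic circuit of size $s$ has a circuit with $\lceil(1+\varepsilon)\log_2D\rceil$ layers of binary products and size $(sD)^{O(\log(1/\varepsilon))}$. This brings the depth reduction of Valiant, Skyum, Berkowitz and Rackoff down to the degree bound. For $\varepsilon\ge1/\log_3D$, the order of the exponent is optimal among monotone circuits, and more generally among circuits with polynomially bounded cancellation.

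Finally, we show that the constant ratio is a feature of the relaxed models. To approximate softmax transformers on $n$ tokens, ReLU mixers of comparable width and without normalization must be $\Omega(\log n)$ times deeper.

## 1. Introduction

The transformer [3] mixes tokens with weights that depend on the input. The MLP-mixer [2] uses fixed weights instead, and its success in vision raised the question of what attention adds. Navon and Bronstein [1] studied this question on polynomial relaxations of the two architectures. An attention layer without softmax has degree three, and a mixer layer with a square activation has degree two. Accordingly, their bounds on the logarithm of the separation rank grow with the depth $p$ like $3^p$ and $2^p$.

These bounds do not say whether a deeper mixer can compute what the transformer computes. Replacing each cubic layer by two quadratic layers gives a depth ratio of 2. Expanding the whole network into monomials gives the ratio $\log_23$, but with a width at least exponential in $p$.

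We address three questions. (1) Can a mixer of moderate width reproduce a linear transformer at the smallest depth that the degree allows? (2) What does it cost, for an arbitrary polynomial computation, to approach that depth? (3) Does a constant depth ratio survive when the softmax is restored?

The answer to the first question is yes. Exactly $\lceil p\log_23\rceil$ layers suffice, at width $d^{O(1)}(2p)^{O(\log(H+1))}$. One layer fewer does not suffice at any width.

For the second question, a polynomial of degree $D$ needs at least $\log_2D$ layers of binary products. The classical theorem [5] achieves a constant multiple of this at polynomial size, and achieving $\log_2D+O(1)$ by the standard route costs size $(sD)^{O(\log D)}$. We obtain every multiple above 1 at polynomial size, and $\lceil\log_2D\rceil+1$ layers at size $(sD)^{O(\log\log D)}$. Both bounds are tight when cancellation is polynomially bounded. The hard example is itself a linear transformer, and its hardness comes from the mismatch between powers of two and powers of three.

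The answer to the third question is no, at least for ReLU mixers without normalization. At comparable width the ratio is $\Omega(\log n)$, even at constant error and with arbitrary weights.

Our contributions are thus an exact simulation theorem (Theorem 5.1), a general depth reduction with a matching restricted lower bound (Theorems 5.3 and 5.4), and a separation for softmax attention (Theorem 6.1).

## 2. Related works

The linearized transformer and its separation rank were analyzed by Levine et al. [4], and the comparison with mixers is due to [1]. Those works compare ranks, whereas we compare the functions themselves. Saha et al. [17] prove lower bounds on the total work needed to evaluate a transformer, which is a different resource from depth.

Depth reduction for arithmetic circuits began with Hyafil [19]. His construction yields branching programs, and hence product depth $\lceil\log_2D\rceil$, at size $(sD)^{O(\log D)}$. Valiant, Skyum, Berkowitz and Rackoff [5] achieved polynomial size, but each halving of the degree costs them a product of three or more factors. We start from their decomposition, in the form given in [6, 7]. The reductions to depth four [7, 8] expand all large factors. This makes the factors easy to balance, but their number enters the exponent of the size. We expand only one factor at a time. A graph analogue of our problem is treated by Chatterjee et al. [9], who trade the width of a tree decomposition for nearly perfect balance.

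Our lower bound follows the monotone tradition of Jerrum and Snir [11]. The closest work is by Hrubeš and Yehudayoff [10]. They separate monotone circuits from monotone branching programs by relating the boundary of a subset of a tree to the digits of its size. We borrow this idea. The additional step is to show that a nearly balanced computation cannot avoid the bad sizes.

The softmax separation combines oscillating targets [13] with the counting of activation patterns [14]. Yang, Srebro and Li [15] use recursive retrieval to obtain a factor of depth times $\log n$ in the VC dimension of transformers, and Gu, Yang and Zhou [16] count their linear regions. Theorem 6.1 bounds the average accuracy of a mixer over all tokens at once.

## 3. Problem formulation

Inputs are matrices $X\in\mathbb R^{n\times d}$ whose rows are the tokens. Constants in $O(\cdot)$ are absolute unless stated otherwise.

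### 3.1 MLP-mixer formulation

**Definition 3.1.** A *mixer* of width $m$ and depth $L$ first applies one affine map to every row of $X$, obtaining an $n\times m$ matrix. It then applies $L$ layers, and finally another affine map to every row. Each layer applies a map
$$z\mapsto z+W_2\,\sigma(W_1z+b_1)+b_2$$
with square matrices $W_1,W_2$. Odd layers apply it to every column, and even layers to every row. A *permuted mixer* may also permute the $nm$ entries between layers.

**Remark 3.2.** This is the two-matrix block of [2], while [1] writes a layer with one matrix and no bias. In both cases a layer contains one activation. Our construction needs no permutations, and our lower bounds allow them.

### 3.2 Relaxing assumptions

**Transformer relaxations.** As in [1, 4], we remove the softmax, the normalization and the nonlinear feed-forward blocks. A *linear transformer* of depth $p$, width $d$ and $H\ge1$ heads maps $X_0=X$ to $X_p$, where
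$$X_t=X_{t-1}C_t+\sum_{h=1}^H X_{t-1}A_{t,h}X_{t-1}^\top X_{t-1}B_{t,h}.\tag{1}$$
The $d\times d$ matrices $A_{t,h},B_{t,h},C_t$ are arbitrary. The choice $C_t=I$ is a residual connection.

**Mixer relaxations.** Our mixers have no normalization. A mixer is *quadratic* if $\sigma(t)=t^2$. Section 6 treats softmax transformers and ReLU mixers.

## 4. Product-depth

### 4.1 Introducing the product depth

A *circuit* over $\mathbb R$ is built from variables, constants, linear combinations of any number of gates, and products of two gates. Its *size* is its number of gates and edges. Its *product depth* is the largest number of products on a path. A quadratic mixer of depth $L$ has product depth at most $L$, and therefore degree at most $2^L$.

A circuit is *monotone* if all its constants and coefficients are nonnegative. More generally, suppose a circuit computes a nonzero polynomial $f$ with nonnegative coefficients. Let $f^+$ be its output after all constants and coefficients are replaced by their absolute values. Its *cancellation factor* is
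$$\Gamma=f^+(\mathbf 1)/f(\mathbf 1),$$
where $\mathbf 1$ is the all-ones input. Monotone circuits have $\Gamma=1$.

### 4.2 Balanced families

**Definition 4.1.** A *balanced family* is a finite set of polynomials, called atoms, with positive integer weights $|a|$. Atoms of weight 1 are affine. Every other atom $a$ is a linear combination of products of at most five atoms. In each product the weights sum to $|a|$, and each is at most $|a|/2$.

**Lemma 4.2** ([5]; see [6, 7]). *A polynomial of degree at most $D$ with a circuit of size $s$ is an affine combination of atoms of weight at most $D$, taken from a balanced family of $(sD)^{O(1)}$ atoms. If the circuit is monotone, all coefficients involved are nonnegative.*

We recall the construction. Homogenize the circuit, absorb the gates of degree zero into coefficients, and order each product $t=t_Lt_R$ so that $\deg t_L\le\deg t_R$. Let $[u]$ be the polynomial at gate $u$. Let $[u:v]$ be the sum, over paths from $u$ to $v$ that go right at every product, of the coefficients and left children met along the path, multiplied together.

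Summing over products $t$ with $\deg t>\tau\ge\deg t_R$ gives
$$[u]=\sum_t[u:t][t_L][t_R],\qquad [u:v]=\sum_t[u:t][t_L][t_R:v].$$
Here $\tau=\frac12\deg u$ in the first identity and $\tau=\frac12(\deg u+\deg v)$ in the second. In the second, expand $[t_L]$ once more if its degree exceeds 1. The atoms are the polynomials $[u]$ and $[u:v]$ of positive degree, weighted by degree.

### 4.3 Powers of two and three

Let $\|y\|$ denote the distance from a real number $y$ to the nearest integer. We use one consequence of Baker's theorem [12, Theorem 3.1]. There is an absolute constant $\mu$ such that
$$\|b\log_23\|\ge(2b)^{-\mu}\quad\text{and}\quad\|b\log_32\|\ge(2b)^{-\mu}\qquad\text{for all integers }b\ge1.\tag{2}$$

## 5. Product-depth bounds

We begin with the answer to the first question.

**Theorem 5.1.** *Consider linear transformers of depth $p$, width $d$ and $H$ heads, on any number $n$ of tokens.*

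*(i) For $0<\varepsilon\le\frac12$, each of them is computed exactly by a quadratic mixer of depth at most $\lceil(\log_23+\varepsilon)p\rceil$ and width $d^{O(1)}(H+1)^{O(\log(1/\varepsilon))}$.*

*(ii) Each of them is computed exactly by a quadratic mixer of depth $\lceil p\log_23\rceil$ and width $d^{O(1)}(2p)^{O(\log(H+1))}$.*

*(iii) For one of them, every permuted quadratic mixer of smaller depth, whatever its width, has uniform error at least 1 on the Frobenius unit ball.*

**Proof idea.** The first mixer layer computes the Gram matrix. In terms of it, the transformer is a long matrix product that can be written at many resolutions. Each further layer doubles the length of the subproducts that are available. Once these contain about $1/\varepsilon$ factors of the next resolution, we pass to that resolution and lose only an $O(\varepsilon)$ fraction by rounding. The subproducts in use always span a space of small dimension. The full proof is in Appendix A. $\square$

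**General circuit bounds.** A general circuit has no such matrix product. In its place we use products of a few atoms, and halve their weight and their number of factors together.

**Lemma 5.2.** *Fix a balanced family and $0<\eta<1$. Put $j=\lceil\log_2(2/\eta)\rceil$ and $K=8j+2$. Call a product of at most $K$ atoms a piece, with weight the sum of their weights. For every integer $c\ge1$, a piece of weight at most $2c-\lfloor\eta c\rfloor$ is a linear combination of products of two pieces of weight at most $c$. The coefficients are nonnegative if those of the family are.*

*Proof.* The empty piece equals $1\cdot1$. We write any other piece as a combination of terms $u\,a\,v$, where $u,v$ are products of atoms, $a$ is one pending atom, and
$$\big||u|-|v|\big|\le|a|.\tag{3}$$
To start, let $a$ be a heaviest factor, and deal the others alternately to $u$ and $v$ in order of decreasing weight. Then (3) holds, and each side has at most $K/2$ atoms.

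In one round, we expand the pending atom of each term, unless its weight is 1. In each resulting term a heaviest new factor becomes pending. The other new factors are placed one at a time on the currently lighter side.

During the round, the imbalance $\Delta=\big||u|-|v|\big|$ never exceeds the total weight $W$ of the unplaced factors. Indeed, placing a factor of weight $w$ changes the imbalance to
$$|\Delta-w|\le\max(W-w,\,w)=W-w,$$
because the heaviest new factor is still unplaced. Thus (3) is preserved.

After $j$ rounds the pending weight is either 1 or at most $2^{-j}\cdot2c\le\eta c$. Place this atom on the lighter side. The imbalance is now at most $\max(1,\lfloor\eta c\rfloor)$, so the heavier side weighs at most $c+\frac12$. Since weights are integers, it weighs at most $c$. Each side has at most $K/2+4j+1=K$ atoms. $\square$

**Theorem 5.3.** *Let $f$ have degree at most $D\ge2$ and a circuit of size $s$. For $0<\varepsilon\le\frac12$, it has a circuit of product depth at most $\lceil(1+\varepsilon)\log_2D\rceil$ and size $(sD)^{O(\log(1/\varepsilon))}$. If the original circuit is monotone, so is the new one.*

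*Proof.* Take the family of Lemma 4.2 and $\eta=\varepsilon/2$. Set $c_0=1$ and $c_{\ell+1}=2c_\ell-\lfloor\eta c_\ell\rfloor$. Pieces of weight at most $c_0$ are affine. By Lemma 5.2, one layer of products takes us from all pieces of weight at most $c_\ell$ to all pieces of weight at most $c_{\ell+1}$. There are $(sD)^{O(K)}$ pieces, so each layer has size $(sD)^{O(K)}$. Finally, $c_\ell\ge(2-\eta)^\ell$ and
$$\log_2(2-\eta)\ge1-\varepsilon/2\ge1/(1+\varepsilon).$$
Hence $c_\ell\ge D$ at the stated depth. $\square$

**Lower bounds.** The exponent $\log(1/\varepsilon)$ cannot be improved without heavy cancellation.

**Theorem 5.4.** *There are constants $c,\varepsilon_0>0$ and explicit polynomials $T_{p,q}$ of degree $D=3^p$, for integers $q\ge D$, with the following properties.*

*(i) $T_{p,q}$ has a monotone circuit of size $O(q^7)$. It is also an output of a linear transformer of depth $p$ with nonnegative weights and $d=H=3^pq^6$.*

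*(ii) Let $1/p\le\varepsilon\le\varepsilon_0$. If a circuit of size $s$ and cancellation factor $\Gamma$ computes $T_{p,q}$ in product depth at most $(1+\varepsilon)\log_2D$, then*
$$s^2\,\Gamma\ge q^{\,c\log(1/\varepsilon)}.$$

*Proof.* See Appendix B. $\square$

**Results.** Taking $q=D$, and then $\varepsilon$ of order $1/\log D$, gives the following.

**Conclusion 5.5.** *For monotone circuits and $1/\log_3D\le\varepsilon\le\varepsilon_0/2$, the worst-case size needed for product depth $\lceil(1+\varepsilon)\log_2D\rceil$ is $(sD)^{\Theta(\log(1/\varepsilon))}$. For product depth $\lceil\log_2D\rceil+1$ it is $(sD)^{\Theta(\log\log D)}$. The upper bounds hold for all circuits.*

**Conclusion 5.6.** *Some linear transformers with $d=H=3^{7p}$ need size $H^{\Omega(\log p)}$ at product depth $\lceil p\log_23\rceil$, in every circuit whose cancellation factor is bounded by a fixed polynomial in its size. This exponent has the same order as the one in Theorem 5.1(ii).*

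**Remark 5.7.** Removing $\Gamma$ from Theorem 5.4 would separate circuits from algebraic branching programs, which is the VP versus VBP problem. Indeed, a polynomial-size branching program for $T_{p,D}$ can be homogenized to length $D$ and multiplied out in product depth $\lceil\log_2D\rceil$.

## 6. Restoring the softmax

A softmax head can select one of $n$ tokens, so it can do much more than triple a degree. Let $\operatorname{sgn}t$ be $1$ for $t>0$ and $-1$ otherwise.

**Theorem 6.1.** *Let $n\ge2$, $H,p\ge1$ and $0<\delta<1$. There is a softmax transformer $Y$ with $p$ layers, $H$ heads, three positional features, width $H+3$, no normalization, and weights polynomial in $n,p,1/\delta$, with the following property. For $X$ uniform in $[0,1]^{n\times H}$, every permuted ReLU mixer $F$ of depth $L$ and width $m\ge H$ satisfies*
$$\frac1{nH}\sum_{i,h}\mathbb E\big[\operatorname{sgn}F_{ih}(X)\,\operatorname{sgn}Y_{ih}(X)\big]\le2\delta+\frac{2+L\ln(em/H)}{p\ln n}.$$
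*The mixer may have arbitrary weights and positional features.*

*Proof.* See Appendix C. $\square$

Thus, for small $\delta$ and large $p\ln n$, any fixed advantage over guessing requires $L=\Omega(p\ln n/\ln(em/H))$. At comparable width, $m=O(H)$, this is $\Omega(p\log n)$.

## 7. Conclusions and discussion

In the polynomial models, a linear attention layer is worth exactly $\log_23$ quadratic mixer layers. For a fixed number of heads, the exponential gap of [1] disappears after this rescaling of depth and a polynomial increase in width. The same balancing is possible for every polynomial computation, and we determined its cost when cancellation is limited. With softmax attention and ReLU mixers, no constant rescaling suffices at comparable width.

Two questions remain. Our simulation enlarges the parameter budget, and we do not determine the ratio at equal budgets. We also do not know whether heavy cancellation can give polynomial size at product depth $\log_2D+O(1)$.

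## Appendix A. Proof of Theorem 5.1

Fix a token, let $x_t$ be its row in $X_t$, and put $G_t=X_t^\top X_t$. Equation (1) becomes
$$M_t=C_t+\sum_hA_{t,h}G_{t-1}B_{t,h},\qquad x_t=x_{t-1}M_t,\qquad G_t=M_t^\top G_{t-1}M_t.\tag{4}$$
All polynomials below are in the entries of $x=x_0$ and $G=G_0$. For spaces $U,V$ of polynomials, $UV$ denotes the span of the products $uv$.

**Lemma A.1.** *Let $E_0$ be the span of 1 and the entries of $x$ and $G$. Suppose $E_{j+1}\subseteq E_j^2$ for $j<k$, and all these spaces have dimension at most $\Delta$. Then a quadratic mixer of depth $k+1$ and width $O(\Delta^4)$ computes any given elements of $E_k$ at every token.*

*Proof.* We use $m_0=\Delta(\Delta+1)$ channels and keep the others zero. After layer $j+1$, every element of $E_j$ will be an affine function of the channels.

The embedding writes $\pm(x_a+x_b)$ for all coordinates $a\le b$. In layer 1, let $W_1=I$ and let $W_2$ be the all-ones matrix. This adds to each entry the sum of the squares of its column. Differences and sums of opposite channels give $x_a+x_b$ and $G_{aa}+2G_{ab}+G_{bb}$. Together with 1, these span $E_0$.

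An even layer can apply any map of degree at most two to the $m_0$ channels, using $O(m_0^2)$ neurons. Indeed, the squares of $z_a+z_b$ and $z_a+1$, together with 1, span all such polynomials, and the residual term can be subtracted. So if layer $j+1$ is even, it can write $\pm(u_a+u_b)$ for $a\le b$, where $(u_a)$ is a basis of $E_j$.

The next odd layer, with $W_1=W_2=I$, produces $\pm(u_a+u_b)+(u_a+u_b)^2$. The span of these contains $E_j^2$, and hence $E_{j+1}$. $\square$

**Lemma A.2.** *The matrix $G_{t+j}$ is a product of $3^j$ matrices, and $x_{t+j}$ is a product of $(3^j+1)/2$ matrices. These have entries affine in $(x_t,G_t)$ and dimensions at most $d(H+1)^j$.*

*Proof.* The case $j=0$ is trivial. For the induction step, write
$$M_{t+j+1}=[\,C\ A_1\ \cdots\ A_H\,]\ \operatorname{diag}(I,G_{t+j},\dots,G_{t+j})\ [\,I\ B_1^\top\ \cdots\ B_H^\top\,]^\top .$$
The middle matrix is a product of $3^j$ block-diagonal factors of dimension at most $d(H+1)^{j+1}$. Absorb the constant matrices into the first and last factors, and apply (4). $\square$

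**Programs at several resolutions.** A *branching program* is a layered directed graph with labelled edges. For vertices $u,v$, the path sum $[u,v]$ is the sum over paths from $u$ to $v$ of the product of the labels, with $[u,u]=1$. Each entry of a product of $k$ matrices is the source-to-sink path sum of a program of length $k$.

Let $R=3^r$ be the least power of three with $R\ge5/\varepsilon$. Divide the $p$ layers into $\nu$ consecutive blocks. The first has between 1 and $r$ layers, and the others have $r$. Let $R_b$ be 3 raised to the number of layers in block $b$. Let $y_b$ list the constant 1 and the entries of $(x_t,G_t)$ after $b$ blocks.

For $b<\nu$, Lemma A.2 gives for each coordinate of $y_b$ a program of length $R_b$ with labels linear in $y_{b-1}$. We pad shorter programs with edges labelled 1. For $b=\nu$, take the programs of length $(R_\nu+1)/2$ for the coordinates of $x_p$. Call these programs the *templates* of block $b$, and let $U_b$ be the span of all their path sums. Then $1\in U_b$ and
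$$\dim U_b\le\kappa:=(d^2+d+1)\big((R+1)\,d\,(H+1)^r\big)^2.$$

Let $P_\nu$ be the disjoint union of the templates of block $\nu$. To obtain $P_b$ from $P_{b+1}$, replace each edge labelled $\sum_jc_jy_{b,j}$ by copies of the templates for the $y_{b,j}$, glued at the endpoints of the edge. Multiply the labels in the first layer of copy $j$ by $c_j$. Path sums between old vertices are unchanged, so every $P_b$ computes $x_p$. The lengths $\Lambda_b$ of these programs satisfy
$$\Lambda_b=R_b\Lambda_{b+1},\qquad\Lambda_1=\tfrac12\,3^p(1+1/R_\nu).$$

Let $V_b(k)$ be the span of the path sums of $P_b$ between vertices at most $k$ layers apart. We have
$$V_b(2k)\subseteq V_b(k)^2,\tag{5}$$
and for $b<\nu$, with $k'=\lfloor k/R_b\rfloor$,
$$V_{b+1}(k')\ \subseteq\ V_b(k)\ \subseteq\ U_b\,V_{b+1}(k')\,U_b.\tag{6}$$
For (5), cut the paths at a middle layer. The first inclusion in (6) holds because path sums between old vertices are unchanged. For the second, a nonzero path sum either stays in the interior of one template copy or factors as $[u,u'][u',v'][v',v]$. Here $u'$ and $v'$ are the first and last old vertices on the paths, which are determined by $u$ and $v$.

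Now $V_\nu(k)\subseteq U_\nu$, and $V_b(0)$ consists of the constants. Applying (6) at most twice therefore gives
$$\dim V_b(k)\le\kappa^4\qquad\text{if }b=\nu\text{ or }k<R_bR.\tag{7}$$

**Proof of (i).** Start from $(b,k)=(1,1)$, noting that $V_1(1)\subseteq E_0$. Repeat the following until $k\ge\Lambda_b$:

- If $b<\nu$ and $2k\ge R_bR$, move to $(b+1,\lfloor k/R_b\rfloor)$.
- Otherwise move to $(b,2k)$.

The condition in (7) holds throughout, and the final space contains the coordinates of $x_p$. By (6), a move of the first kind passes to a subspace. By (5), the spaces reached by the doublings form a chain as in Lemma A.1. We obtain a mixer of width $\kappa^{O(1)}=d^{O(1)}(H+1)^{O(\log(1/\varepsilon))}$, whose depth is one more than the number of doublings.

Consider the ratio $k/\Lambda_b$. A doubling multiplies it by 2. Each of the at most $\nu-1$ other moves multiplies it by at least $1-2/R$, because $k/R_b\ge R/2$. For $R\ge3$ we have $-\log_2(1-2/R)\le5/R$. The depth is therefore at most
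$$\Big\lceil\log_2\big(3^p(1+1/R_\nu)\big)+5(\nu-1)/R\Big\rceil.$$
If $\nu=1$, this is $\lceil\log_2(3^p+1)\rceil=\lceil p\log_23\rceil$. Otherwise $R_\nu=R$, and it is at most $\lceil p\log_23+5\nu/R\rceil\le\lceil(\log_23+\varepsilon)p\rceil$.

**Proof of (ii).** Take $\varepsilon=(2p)^{-\mu-1}$. By (2), $\lceil(\log_23+\varepsilon)p\rceil=\lceil p\log_23\rceil$.

**Proof of (iii).** Use one nonzero head, with $A=I$, $B=4I$ and $C=-3I$. On inputs with a single nonzero entry $t\in[-1,1]$, each layer applies $t\mapsto4t^3-3t$. The output is the Chebyshev polynomial of degree $3^p$, which alternates between $1$ and $-1$ at $3^p+1$ points. A polynomial with uniform error below 1 must change sign $3^p$ times. Hence $2^L\ge3^p$. $\square$

## Appendix B. Proof of Theorem 5.4

**The polynomial.** We use the Tower of Hanoi graph, with vertex set $\{0,1,2\}^p$. A word $u$ of length $p-i$ defines a *block* of $3^i$ vertices, namely those with prefix $u$. Its three *corners* are $u0^i,u1^i,u2^i$, which coincide if $i=0$. For $i\ge1$, its children $u0,u1,u2$ are joined by three *junction* edges
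$$\{uab^{i-1},\,uba^{i-1}\},\qquad a\ne b.$$
These edges form the edge set $E$. At most three edges leave any block. For a set $S$ of vertices, $\partial S$ denotes the set of edges leaving it.

For a labelling $\lambda:E\to[q]$, let $\lambda(v)$ list the labels of the edges at $v$. With one variable for each vertex and each such list, define
$$T_{p,q}=\sum_{\lambda:E\to[q]}\ \prod_v x_{v,\lambda(v)}.$$

**Proof of (i).** Form the analogous sum for each block and each labelling of the edges leaving it. It is a sum of $q^3$ triple products of the sums for its children. This uses at most $3^pq^6$ triple products in total. On a single token $x$, the head $A=e_ae_b^\top$, $B=e_ce_o^\top$ adds $x_ax_bx_c$ to coordinate $o$. So one transformer layer with $C=0$ performs each level of the recursion.

For (ii), we first show that sets whose size is close to half a power of three have a large boundary.

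**Lemma B.1.** *If $\big||S|/3^e-\frac12\big|\le\frac14\,3^{-j}$ for some integers $e$ and $j\ge0$, then $|\partial S|\ge(j-1)/6$.*

*Proof.* Colour the vertices of $S$ with 1 and the others with 0. Let $\chi(u)$ be the majority colour of the corners of block $u$. Let $\psi(u)$ be 1 if its corners have both colours, and 0 otherwise. For a block with children, put
$$Z(u)=\#\{\text{junctions of }u\text{ in }\partial S\}+\psi(u0)+\psi(u1)+\psi(u2).$$

If $Z(u)=0$, all corners of the children have one colour, and $\psi(u)=0$.

Suppose $Z(u)=1$. A single cut junction between three children with monochromatic corners is impossible, since the junctions form a triangle on the children. So no junction is cut, and exactly one child has mixed corners. The other two children share a colour. Two corners of the third child, and two corners of $u$, have that colour as well.

In both cases, $u$ and its children have the same value of $\chi$.

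Thus $Z(u)-\psi(u)$ is always nonnegative, and it is at least 1 whenever $\chi(u)$ differs from the value at some child. The sum of $Z(u)-\psi(u)$ over all blocks with children telescopes to $|\partial S|-\psi(\text{root})$. Hence at most $3|\partial S|$ blocks differ in $\chi$ from their parent. The identity
$$|S|=\chi(\text{root})\,3^p+\sum_{u\ne\text{root}}\big(\chi(u)-\chi(\text{parent of }u)\big)\cdot(\text{size of block }u)$$
then shows that $y=|S|/3^e$ is a sum of at most $3|\partial S|+1$ terms $\pm3^a$ with $a\in\mathbb Z$.

Since $\sum_{a\in\mathbb Z}\|3^a\|=\frac12$, we get $\sum_{i=0}^j\|3^iy\|\le(3|\partial S|+1)/2$. By hypothesis each of these $j+1$ terms is at least $\frac14$. The claim follows. $\square$

A *parse tree* is obtained by unfolding a circuit from its output, keeping one child of each sum and both children of each product. It contributes one monomial, with a weight given by its constants and coefficients. If this is a monomial of $T_{p,q}$, each node of the tree determines the set of graph vertices whose variables lie below it.

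**Lemma B.2.** *There is $c_1>0$ such that, under the assumptions of Theorem 5.4(ii) with $\varepsilon_0$ small enough, every parse tree of a monomial of $T_{p,q}$ has a node whose set $S$ satisfies $|\partial S|\ge c_1\log(1/\varepsilon)$.*

*Proof.* Descend from the root, taking a child with the larger set at each product. The set sizes are $D=N_0,N_1,\dots,N_\ell=1$, where $\log_2D\le\ell\le(1+\varepsilon)\log_2D$. The losses $\log_2(2N_{i+1}/N_i)$ are nonnegative, and they sum to $\ell-\log_2D\le\varepsilon\ell$.

Put $J=\lfloor\varepsilon^{-1/2}\rfloor\le\ell$ and $\alpha=\log_32$. There are at least $\ell/(2J)$ disjoint windows of $J$ steps. One of them, starting at some $i_0$, has total loss at most $2\varepsilon J\le2/J$. Thus
$$\big|\log_3(2N_{i_0+i})-\log_3(2N_{i_0})+i\alpha\big|\le2/J\qquad(0\le i\le J).$$

By Dirichlet's theorem, there are coprime integers $a,b$ with $1\le b\le J$ and $|b\alpha-a|\le1/J$. By (2), $b\ge\frac12J^{1/\mu}$. Modulo 1, every multiple of $1/b$ is within $1/J$ of some $i\alpha$ with $0\le i<b$. Hence some size $N$ in the window satisfies
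$$\|\log_3(2N)\|\le1/b+3/J\le4/b.$$
Since $|3^\theta-1|\le2|\theta|$ for $|\theta|\le1$, there is an integer $e$ with $|N/3^e-\frac12|\le4/b$. Apply Lemma B.1 with $j=\lfloor\log_3(b/16)\rfloor$. $\square$

**Proof of (ii).** Put $k=c_1\log(1/\varepsilon)$ and $Q=q^{|E|}=T_{p,q}(\mathbf 1)$, and let $L$ be the product depth. Replace all constants and coefficients by their absolute values. Each of the $Q$ monomials of $T_{p,q}$ now has parse trees of total weight at least 1. All parse trees together weigh $\Gamma Q$.

Identify each gate $g$ with its polynomial in this circuit. Let $h_g$ be the sum of all parse trees with one marked occurrence of $g$ whose subtree has been removed. Then $gh_g$ counts each parse tree once for each occurrence of $g$. A tree has at most $2^L$ leaves, hence at most $2^L$ such occurrences, so
$$g(\mathbf 1)\,h_g(\mathbf 1)\le2^L\,\Gamma Q.\tag{8}$$

Take a vertex set $S$ and a labelling $\beta$ of $\partial S$. Let $a_{g,S,\beta}$ be the total coefficient in $g$ of the monomials that have one variable for each vertex of $S$, have no other variables, and give $\partial S$ the labels $\beta$. Define $b_{g,S,\beta}$ in the same way from $h_g$ and the complement of $S$. Different pairs $(S,\beta)$ involve disjoint sets of monomials, so
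$$\sum_{S,\beta}a_{g,S,\beta}\le g(\mathbf 1),\qquad\sum_{S,\beta}b_{g,S,\beta}\le h_g(\mathbf 1).$$

Scale down the weights of the parse trees so that each monomial of $T_{p,q}$ has total weight exactly 1. By Lemma B.2, assign each of these trees to a triple $(g,S,\beta)$ that occurs in it and has $|\partial S|\ge k$.

A triple receives weight at most $a_{g,S,\beta}\,b_{g,S,\beta}$. It also receives weight at most $Qq^{-k}$, since at most that many labellings extend $\beta$. So it receives at most the geometric mean of these two bounds. By Cauchy–Schwarz and (8),
$$Q\le\sqrt{Qq^{-k}}\ \sum_g\sqrt{g(\mathbf 1)h_g(\mathbf 1)}\le s\,Q\sqrt{2^L\,\Gamma\,q^{-k}}.$$
As $2^L\le D^2\le q^2$, this gives $s^2\Gamma\ge q^{k-2}$. For small $\varepsilon_0$ we have $k-2\ge k/2$, so we may take $c=c_1/2$. $\square$

## Appendix C. Proof of Theorem 6.1

Write $\{t\}$ for the fractional part of $t$, and put $\omega(x)=\operatorname{sgn}(\{n^px\}-\frac12)$.

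**The transformer.** Token $j$ has positional features $(1,c_j,c_j^2)$, where $c_j=(j-\frac12)/n$. If a token holds $x$ in channel $h$, then head $h$ gives token $j$ the score $\beta(2xc_j-c_j^2)$ and the value $c_j$. Its output $a(x)$ is subtracted from channel $h$. An affine feed-forward map then completes the update
$$\phi(x)=n(x-a(x))+\tfrac12.$$
After $p$ layers, the transformer outputs $\phi^{\circ p}(x)-\frac12$.

Suppose $x\in[0,1]$ is at distance at least $\rho$ from $\frac1n\mathbb Z$. The score of the nearest $c_j$ exceeds every other score by at least $2\beta\rho/n$. Therefore
$$|\phi(x)-\{nx\}|\le\xi:=n^2e^{-2\beta\rho/n}.$$
Take $\rho=\delta/(8np)$ and $\beta=\frac n{2\rho}\ln(n^{p+2}/\rho)$, so that $n^p\xi=\rho$.

Each $\{n^tx\}$ is uniformly distributed. With probability at least $1-4\rho np-4\rho\ge1-\delta$, these points are more than $2\rho$ from $\frac1n\mathbb Z$ for all $t<p$, and $\{n^px\}$ is more than $2\rho$ from $\frac12$. On this event, by induction, the error after $t$ layers is at most $(1+n+\dots+n^{t-1})\xi\le\rho$. So $\operatorname{sgn}Y_{ih}=\omega(X_{ih})$ with probability at least $1-\delta$. Replacing one by the other changes the correlation by at most $2\delta$.

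**The mixer.** Index the $N=nH$ inputs and outputs by $i$. Each layer has $nm$ neurons. On a convex cell where the earlier layers are affine, these define $nm$ hyperplanes, which cut the cell into at most
$$\sum_{j\le N}\binom{nm}{j}\le(em/H)^N$$
parts. So, up to a null set, the cube splits into at most $(em/H)^{NL}$ convex cells on which $F$ is affine.

Condition on a cell $K$ of positive volume. The density of $x_i$ is log-concave. Let $r_i\ge1$ be its supremum. The sets $K\cap\{F_i>0\}$ and $K\cap\{F_i\le0\}$ are convex, so they split this density into two unimodal functions, each bounded by $r_i$. The integral of $\omega$ over any interval has absolute value at most $1/(2n^p)$. Integrating over the level sets of the two functions gives
$$\mathbb E\big[\operatorname{sgn}F_i\cdot\omega(x_i)\mid K\big]\le\min\Big(1,\frac{r_i}{n^p}\Big)\le\frac{1+\ln r_i}{1+p\ln n}.\tag{9}$$
The last inequality holds because $r/(1+\ln r)$ is increasing for $r\ge1$.

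A log-concave density on the line with supremum $r$ has differential entropy at most $1-\ln r$ [18]. By subadditivity of entropy, $\ln\operatorname{vol}K\le\sum_i(1-\ln r_i)$. Equivalently,
$$\frac1N\sum_i(1+\ln r_i)\le2+\frac1N\ln\frac1{\operatorname{vol}K}.$$
The average of $\ln(1/\operatorname{vol}K)$ over the cells, weighted by volume, is at most the logarithm of their number, which is at most $NL\ln(em/H)$. Averaging (9) over $i$ and $K$ completes the proof. $\square$
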